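\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{The finite horizon impulse control problem with at most $n$ interventions: sharp rates of convergence}
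\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be the value of a finite horizon impulse control problem for a diffusion, and $V^n$ the value with at most $n$ interventions. We assume bounded Lipschitz coefficients, bounded uniformly continuous rewards, a compact set of impulses, and a uniformly continuous cost which is bounded away from zero and makes terminal impulses unprofitable. We prove that $V-V^n\le Ce^{-n^2/C}$. For time-homogeneous uniformly elliptic diffusions we also prove lower bounds. If the terminal reward is in $C_b^2$ and the cost and the running reward are $\alpha$-H\"older in time, then $V-V^n\ge\exp(-Cn^{1+1/\alpha})$ wherever $V\ne V^0$, and this order is attained for every $\alpha\in(0,1]$. For periodic data with a regular free boundary, we compute the limit of $n^{-2}\log(V-V^n)$.
\end{abstract}

\section{Introduction}

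When every action carries a fixed charge, a controller acts at a discrete sequence of random dates. This is the situation in cash management \cite{CR} and in the control of an exchange rate \cite{JP}. The books \cite{BL,OS} describe many other applications.

A standard way to study or compute the value function $V$ is to allow at most $n$ interventions. The resulting values $V^n$ solve the obstacle problems
\begin{equation}\label{HJBn}
\min\Big\{-\partial_tV^n-\cL V^n-f,\ V^n-\sup_{\xi\in U}[V^{n-1}(t,x+\xi)-c(t,x,\xi)]\Big\}=0,\qquad V^n(T,\cdot)=g,
\end{equation}
where $\cL$ is the generator of the uncontrolled diffusion. Tang and Yong \cite{TY} treated the finite horizon problem for costs which are nonincreasing in time and independent of the state. El Asri and Mazid \cite{EM} removed both restrictions, by an argument which rests on the convergence $V^n\nearrow V$.

We ask how fast this convergence is, and whether a cost which may rise in time in an arbitrary continuous way can change the speed.

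The best general estimates that we know are geometric: $V-V^n\le C(1-\mu)^n$. They go back to Hanouzet and Joly \cite{HaJo}, and were extended to stationary Bellman inequalities in \cite{BMZ} and \cite[Proposition 4.1]{RZ}. The recent work \cite{CDY} obtains the same rate for a randomized problem. For finite horizon switching, the rate $1/n$ is proved for two modes in \cite{HJ}, moments of the number of switches are estimated in \cite{GKP}, and the difficulty of finding a rate is noted in \cite{DHP}. We are not aware of an earlier determination of the true order of $V-V^n$ for diffusions on a finite horizon.

We show that in the setting of \cite{EM} the geometric rate is never the true one. There are three results.
\begin{enumerate}
\item The bound $V-V^n\le Ce^{-n^2/C}$ always holds, also for degenerate diffusions. It improves when the set of dates at which intervention cannot be postponed is thin (Theorem \ref{upper}).

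\item Let the diffusion be time-homogeneous and uniformly elliptic, let $g\in C_b^2$, and let $c$ and $f$ be $\alpha$-H\"older in time. At every point where $V\neq V^0$ we have, for large $n$,
\[
C^{-1}n^2\le-\log(V-V^n)\le Cn^{1+1/\alpha}
\]
(Theorems \ref{upper} and \ref{lower}). For $\alpha=1$ the order is therefore exactly $n^2$. For each $\alpha\in(0,1]$ the order $n^{1+1/\alpha}$ is attained by a cost which is nondecreasing in time (Theorem \ref{sharp}). For instance, take a real Brownian motion with $T=1$, $f=0$, $g=\cos$, $U=[-\pi,\pi]$, and let $c(t)$ be one plus the Cantor function. Then $-\log(V-V^n)(0,x)$ is of order $n^{\log_26}$.

\item Let the diffusion be time-homogeneous and uniformly elliptic, and let the data be periodic. If the free boundary is regular at almost every time, in the sense of Definition \ref{regular}, then
\begin{equation}\label{limit}
\lim_{n\to\infty}\frac1{n^2}\log\big(V-V^n\big)(t,x)=-\Big(2\int_t^T\frac{ds}{\ell(s)^2}\Big)^{-1}
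\end{equation}
(Theorem \ref{exact}). Here $\ell(s)$ is the least mean distance, in the Riemannian metric of the diffusion, which the state travels per intervention along a cycle of impulses that are optimal at time $s$. Regularity is a hypothesis on $V$. We verify it from the data for the fixed cost problem of keeping a Brownian motion near a point of the circle (Corollary \ref{circle}).
\end{enumerate}

The upper bounds come from exponential supersolutions, as in Chernoff's inequality. The lower bounds must hold against a controller who saves interventions by departing from the optimal rule. We obtain them by following the price of these departures through the recursion \eqref{HJBn}. For \eqref{limit} we also borrow two classical ideas: Varadhan's small time asymptotics \cite{Va}, and the duality between minimal mean cycles and potentials, familiar from graph theory \cite{Ka} and Lagrangian dynamics \cite{Ma}.

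Section 2 lists the assumptions. Section 3 contains two comparison lemmas for $V-V^n$. The upper bound is proved in Section 4, the lower bound and its sharpness in Section 5, and formula \eqref{limit} in Section 6.

\section{Assumptions and formulation of the problem}

Fix $T>0$ and a nonempty compact set $U\subset\R^d$. We write $\|\cdot\|$ for the supremum norm, and $C$ for a positive constant which may change from line to line. The following assumptions are always in force.

\medskip
\noindent\textbf{[H1]} The drift $b(t,x)$ and the matrix $\sigma(t,x)$ are bounded and continuous on $[0,T]\times\R^d$, and Lipschitz in $x$ uniformly in $t$.

\noindent\textbf{[H2]} The rewards $f(t,x)$ and $g(x)$ are bounded and uniformly continuous.

\noindent\textbf{[H3]} The cost $c$ is uniformly continuous on $[0,T]\times\R^d\times U$, and $c\ge k$ for some $k>0$.

\noindent\textbf{[H4]} $g(x+\xi)-c(T,x,\xi)\le g(x)$ for all $x\in\R^d$ and $\xi\in U$.

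\medskip
\noindent These are the assumptions of \cite{EM}, without the subadditivity of $c$. Two more are used only where stated.

\medskip
\noindent\textbf{[H5]} $b$ and $\sigma$ do not depend on $t$, and $a:=\sigma\sigma^*$ is uniformly positive definite.

\noindent\textbf{[H6]} $b,\sigma,f,g,c$ are periodic in $x$ with respect to a common lattice of rank $d$.

\medskip
Let $W$ be a Brownian motion with completed natural filtration $(\cF_s)$. A control $u=(\tau_j,\xi_j)_{j\geq1}$ consists of nondecreasing stopping times $\tau_j\in[t,T]\cup\{\infty\}$ and $\cF_{\tau_j}$-measurable impulses $\xi_j\in U$, such that $N:=\#\{j:\tau_j\le T\}$ is finite a.s. The state and the gain are
\begin{align*}
X_s&=x+\int_t^sb(r,X_r)\,dr+\int_t^s\sigma(r,X_r)\,dW_r+\sum_{\tau_j\le s}\xi_j,\\
J(t,x,u)&=\E\Big[\int_t^Tf(s,X_s)\,ds-\sum_{j\le N}c(\tau_j,X^{(j)},\xi_j)+g(X_T)\Big],
\end{align*}
where $X^{(j)}$ is the state to which the $j$th impulse is applied. Simultaneous impulses are allowed and are counted separately. We put
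\[
V(t,x)=\sup_uJ(t,x,u),\qquad V^n(t,x)=\sup_{u:\,N\le n}J(t,x,u),\qquad C_0=1+2T\|f\|+2\|g\|,
\]
\[
\cL v=\langle b,\nabla v\rangle+\tfrac12\operatorname{tr}[\sigma\sigma^*\nabla^2v],\qquad
\cM v(t,x)=\sup_{\xi\in U}[v(t,x+\xi)-c(t,x,\xi)].
\]

\section{The problem with finitely many interventions}

Unless a control is mentioned, $X$ is now the uncontrolled diffusion, and $\E_{t,x}$ refers to the initial condition $X_t=x$.

\subsection{Iterated optimal stopping}

Let $\psi$ be uniformly continuous and bounded above, with $\psi(T,\cdot)\le g$. Define
\[
\cS\psi(t,x)=\sup_{t\le\tau\le T}\E_{t,x}\Big[\int_t^\tau f(s,X_s)\,ds+\psi(\tau,X_\tau)\ind_{\tau<T}+g(X_T)\ind_{\tau=T}\Big].
\]
We use two classical facts.
\begin{itemize}
\item[(F1)] $\cS\psi\ge\psi$. The process $\cS\psi(s,X_s)+\int_t^sf(r,X_r)\,dr$ is a continuous martingale minus a continuous nondecreasing process which starts at $0$ and increases only when $\cS\psi=\psi$. See \cite{EK}.
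\item[(F2)] $V^n=\cS\cM V^{n-1}$ for $n\geq1$. See \cite[Chapter 7]{OS}, and also \cite[Section 3]{EM}.
\end{itemize}
Fact (F2) needs no subadditivity. The inequality $\le$ follows by applying (F1) between consecutive interventions. Equality is obtained by intervening at the first contact times with a Borel choice of maximizing impulse.

\begin{proposition}\label{UC}
The functions $V^n$ and $V$ are bounded and uniformly continuous, they equal $g$ at time $T$, and $V=\cS\cM V$.
\end{proposition}

\begin{proof}
By [H1],
\[
\E\sup_{s\le T}|X^{t,x}_{s\vee t}-X^{t',x'}_{s\vee t'}|^2\le C(|x-x'|^2+|t-t'|).
\]
Hence $V^0$ is uniformly continuous. The function $\cS\psi$ is unchanged if $\psi$ is replaced by $\psi\vee V^0$, which is bounded, uniformly continuous and equal to $g$ at time $T$. Comparing the stopping times $\tau\vee t$ and $\tau\vee t'$, we see that $\cS\psi$ is uniformly continuous. The operator $\cM$ preserves uniform continuity, so the assertions on $V^n$ follow from (F2) and [H4].

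For $\eps\le1$, every $\eps$-optimal control satisfies
\begin{equation}\label{EN}
k\,\E N\le C_0 .
\end{equation}
Deleting its interventions after the $n$th loses at most $C_0\PP(N>n)\le C_0^2/(kn)$. Thus $V^n\to V$ uniformly. Since $\cS$ and $\cM$ do not increase uniform distances, we can pass to the limit in (F2).
\end{proof}

Let $A$ be the nondecreasing process which (F1) associates with $V=\cS\cM V$. Put
\[
Z_n=V-V^n,\qquad q(t,x,\xi)=V(t,x)-V(t,x+\xi)+c(t,x,\xi)\ge0 .
\]
We call $\xi$ \emph{optimal} at $(t,x)$ if $q(t,x,\xi)=0$. Such a $\xi$ exists exactly when $V(t,x)=\cM V(t,x)$. Put also $R_0=+\infty$ and
\begin{equation}\label{Rn}
R_n(t,x)=(V-\cM V^{n-1})(t,x)=\min_{\xi\in U}\big[q(t,x,\xi)+Z_{n-1}(t,x+\xi)\big],\qquad n\ge1 .
\end{equation}
Then $0\le Z_{n+1}\le Z_n\le C_0$, $Z_n\le R_n$ and $Z_n(T,\cdot)=0$. Let $\tau^n=\inf\{s\ge t:(Z_n-R_n)(s,X_s)=0\}\wedge T$. By (F1),
\begin{equation}\label{mart}
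Z_n(s,X_s)+A_s\ \text{ is a submartingale, and a martingale up to }\tau^n .
\end{equation}
The case $n=0$ gives, for every stopping time $\tau\in[t,T]$,
\begin{equation}\label{pot}
\E[A_T-A_\tau\mid\cF_\tau]=Z_0(\tau,X_\tau)\le C_0 .
\end{equation}

The price of forbidding interventions during $[r,r+h)$ is
\[
H(r,h,y)=V(r,y)-\E_{r,y}\Big[\int_r^{r+h}f(s,X_s)\,ds+V(r+h,X_{r+h})\Big].
\]
This function is continuous, and $\E[A_{r+h}-A_r\mid\cF_r]=H(r,h,X_r)$. In particular $0\le H(r,h,\cdot)\le Z_0(r,\cdot)$.

\begin{definition}
A date in $[0,T]$ is \emph{forced} if each of its neighbourhoods contains an interval $[r,r+h]\subset[0,T]$ with $H(r,h,\cdot)\not\equiv0$. We denote the compact set of forced dates by $K$.
\end{definition}

For every initial condition, the measure $dA_s$ is a.s.\ carried by $K$.

\subsection{Two comparison lemmas}

\begin{lemma}\label{above}
Let $S\subset[0,T]\times\R^d$ be closed. Suppose that, for every initial condition, $dA_s$ is carried by $\{s:(s,X_s)\in S\}$. Let $\theta>0$, and let $\psi\in C^{1,2}_b$ satisfy $\psi\ge C_0$ and
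\begin{itemize}
\item[(i)] $\partial_t\psi+\cL\psi\le0$ outside $S$;
\item[(ii)] at each $(t,x)\in S$ there is an optimal $\xi$ with $\psi(t,x+\xi)\le e^{-\theta}\psi(t,x)$.
\end{itemize}
Then $Z_n\le e^{-\theta n}\psi$ for all $n\geq0$.
\end{lemma}

\begin{proof}
The claim holds for $n=0$. If it holds for $n-1$, then \eqref{Rn} and (ii) give $Z_n\le R_n\le e^{-\theta n}\psi$ on $S$. Let $\tau$ be the minimum of $T$ and the entry time into $S$. Since $A_\tau=0$, we get from \eqref{mart}, (i) and It\^o's formula
\[
Z_n(t,x)\le\E_{t,x}Z_n(\tau,X_\tau)\le e^{-\theta n}\E_{t,x}\psi(\tau,X_\tau)\le e^{-\theta n}\psi(t,x).\qedhere
\]
\end{proof}

\begin{lemma}\label{below}
Let $n\ge0$.
\begin{itemize}
\item[(i)] Let $\eta\in[0,1]$, and let $\zeta\in[t,T]$ be a stopping time with $R_n(s,X_s)\ge\eta$ for $t\le s<\zeta$. Then
\[
Z_n(t,x)\ge\E_{t,x}[\eta\wedge Z_n(\zeta,X_\zeta)]\qquad\text{and}\qquad Z_n(t,x)\ge\frac{\eta}{C_0}\,\E_{t,x}A_\zeta .
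\]
\item[(ii)] Let $\varphi\le Z_n(s,\cdot)$ be bounded and Borel, and let $w(r,y)=\E_{r,y}\varphi(X_s)$. If $w\le R_n$ on $[0,s)\times\R^d$, then $w\le Z_n$ on $[0,s]\times\R^d$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tau=\tau^n\wedge\zeta$. By \eqref{mart}, $Z_n(t,x)=\E_{t,x}[Z_n(\tau,X_\tau)+A_\tau]$. Moreover $Z_n(\tau,X_\tau)=R_n(\tau,X_\tau)$ on $\{\tau<\zeta\}$. This gives the first inequality in (i). By \eqref{pot},
\[
\frac\eta{C_0}\E_{t,x}A_\zeta\le\E_{t,x}[A_\tau+\eta\ind_{\tau<\zeta}]\le Z_n(t,x),
\]
which is the second. For (ii), take $\zeta=s$ to obtain $Z_n(t,x)\ge\E_{t,x}w(\tau,X_\tau)=w(t,x)$.
\end{proof}

\section{The upper bound}

Let $\cN(K,h)$ be the least number of closed intervals of length $h$ which cover $K$.

\begin{theorem}\label{upper}
Under \textup{[H1]--[H4]} there is a constant $C$ such that, for all $n\ge0$ and $0<h\le T$,
\begin{equation}\label{cover}
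\|V-V^n\|\le C_0\exp\Big(-\frac{n-C\cN(K,h)}h\Big).
\end{equation}
In particular $\|V-V^n\|\le C'e^{-n^2/C'}$ for some constant $C'$.
\end{theorem}

\begin{proof}
If $K$ is empty, then $A=0$ and $V=V^0$. Suppose that $K\neq\emptyset$. By Proposition \ref{UC} and mollification there is $\widetilde V\in C_b^\infty$ with $\|\widetilde V-V\|\le k/4$. Put $\phi=\frac2k(\sup\widetilde V-\widetilde V)\geq0$. An optimal impulse raises $V$ by at least $k$, so
\begin{equation}\label{drop}
\phi(t,x)-\phi(t,x+\xi)\ge1\quad\text{whenever }q(t,x,\xi)=0 .
\end{equation}
Let $K^h$ be the $h$-neighbourhood of $K$. Its measure is at most $3h\cN(K,h)$. Choose $\chi\in C^1(\R;[0,1])$ equal to $1$ on $K$ and to $0$ outside $K^h$, with $|\chi'|\le C/h$. Set $\theta=1/h$ and
\begin{align*}
\beta(t)&=\theta|\chi'(t)|\,\|\phi\|+\theta\chi(t)\|\partial_t\phi+\cL\phi\|+\tfrac12\theta^2\chi(t)^2\|\sigma^*\nabla\phi\|^2,\\
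\psi(t,x)&=C_0\exp\Big(\theta\chi(t)\phi(t,x)+\int_t^T\beta(s)\,ds\Big).
\end{align*}
Then $\partial_t\psi+\cL\psi\le0$ everywhere. By \eqref{drop}, Lemma \ref{above} applies with $S=\{V=\cM V\}\cap(K\times\R^d)$. Since $\beta\le Ch^{-2}\ind_{K^h}$ and $\cN(K,h)\geq1$, we have $\psi\le C_0\exp(C\cN(K,h)/h)$. This proves \eqref{cover}.

Finally $\cN(K,h)\le2T/h$. For $n\ge4C$, the choice $h=4CT/n$ gives the bound $C_0\exp(-n^2/(8CT))$.
\end{proof}

\section{The lower bound}

In this section we assume [H5]. Let $P_h$ be the semigroup of $X$ and $p_h(x,y)$ its density. There is $\Lambda_0\ge1$ such that, for $0<h\le T$ and $\rho>0$,
\begin{gather}
\Lambda_0^{-1}h^{-d/2}e^{-\Lambda_0|x-y|^2/h}\le p_h(x,y)\le\Lambda_0h^{-d/2}e^{-|x-y|^2/(\Lambda_0h)},\label{gauss}\\
\|\partial_hP_h\varphi\|\le\Lambda_0h^{-1}\|\varphi\|,\label{analytic}\\
\PP_{0,x}\big(\textstyle\sup_{s\le h}|X_s-x|\ge\rho\big)\le\Lambda_0e^{-\rho^2/(\Lambda_0h)}.\label{exit}
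\end{gather}
The bounds \eqref{gauss} are Aronson's \cite{Ar}. They apply because $a$ is Lipschitz, so that $\cL$ has divergence form with a bounded drift. The estimate \eqref{analytic}, for bounded continuous $\varphi$, follows from the Gaussian bound on $h\,\partial_hp_h$ in \cite[Chapter IV, \S13]{LSU}. The estimate \eqref{exit} is the exponential martingale inequality.

Put $\Lambda=5\Lambda_0$. For an open ball $B$, let $\Lambda B$ be the concentric ball whose radius is $\Lambda$ times as large.

\subsection{Forcing one more intervention}

\begin{lemma}\label{one}
For every $\rho>0$ there is $h_0>0$ with the following property. Let $B$ be a ball of radius $\rho$, let $0<h\le h_0$ and $[r-h,r+h]\subset[0,T]$, and suppose that
\begin{equation}\label{active}
\int_BH(r,h,y)\,dy\ge h^2 .
\end{equation}
If $\eta\in[0,1]$ and $R_n\ge\eta$ on $[r-h,r+h]\times\Lambda B$, then $Z_n(r-h,\cdot)\ge\eta e^{-\Lambda\rho^2/h}$ on $B$.
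\end{lemma}

\begin{proof}
Start from $(r-h,x)$ with $x\in B$. Let $\zeta$ be the minimum of $r+h$ and the exit time from $\Lambda B$. By \eqref{gauss} and \eqref{active},
\[
\E A_{r+h}\ge\E H(r,h,X_r)\ge\Lambda_0^{-1}h^{2-d/2}e^{-4\Lambda_0\rho^2/h}.
\]
Since $\Lambda-1\ge4\Lambda_0$, the estimates \eqref{pot} and \eqref{exit} give
\[
\E[A_{r+h}-A_\zeta]\le C_0\PP(\zeta<r+h)\le C_0\Lambda_0e^{-8\Lambda_0\rho^2/h}.
\]
Hence $\E A_\zeta\ge C_0e^{-\Lambda\rho^2/h}$ for small $h$, and Lemma \ref{below}(i) applies.
\end{proof}

By a \emph{modulus} we mean a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Note that $h\le C\omega(h)$ for $h\le T$. We shall use the one-sided condition
\begin{equation}\label{mod}
c(s+h,x,\xi)-c(s,x,\xi)\le\omega(h),\qquad f(s,x)-f(s+h,x)\le\omega(h),
\end{equation}
for all $0\le s\le s+h\le T$, $x\in\R^d$ and $\xi\in U$.

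\begin{lemma}\label{time}
If $g\in C_b^2$ and \eqref{mod} holds, then $V(s,x)\le V(s+h,x)+C\omega(h)$.
\end{lemma}

\begin{proof}
Let $u$ be $\eps$-optimal for $(s,x)$, with $\eps\le1$. By [H4] and \eqref{mod}, an impulse made during $(T-h,T]$ raises $g$ by at most its cost plus $\omega(h)$. By It\^o's formula for $g$, the expected gain collected after $T-h$, terminal reward included, is therefore at most
\[
\E g(X_{T-h})+h(\|f\|+\|\cL g\|)+\omega(h)\E N.
\]
Now delay by $h$ the part of $u$ which lies in $[s,T-h]$, shifting the Brownian motion accordingly. By [H5] this gives a control for $(s+h,x)$ whose state has the law of the delayed state. The running reward falls by at most $T\omega(h)$ in total, and each cost rises by at most $\omega(h)$. Thus
\[
J(s,x,u)\le V(s+h,x)+Ch+(T+2\E N)\,\omega(h).
\]
We conclude by \eqref{EN}, letting $\eps\to0$.
\end{proof}

\begin{theorem}\label{lower}
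Assume \textup{[H1]--[H5]}, and fix $(t,x)$ with $V(t,x)>V^0(t,x)$.
\begin{itemize}
\item[(i)] $V(t,x)>V^n(t,x)$ for every $n$.
\item[(ii)] If $g\in C^2_b$ and \eqref{mod} holds for a modulus $\omega$, then there is $C$ such that, for large $n$,
\[
V(t,x)-V^n(t,x)\ge\exp\Big(-\frac{Cn}{\omega^{-1}(1/(Cn))}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1. Choice of the dates.} We have $\E_{t,x}A_T=Z_0(t,x)>0$, and $A$ and $X$ are continuous. Hence there are $t_1\in(t,T)$ and a ball $B$ with centre $x$ and radius $\rho$ such that
\[
\gamma:=\E_{t,x}\big[(A_T-A_{t_1})\ind_{\{X_s\in B\text{ for all }s\in[t,T]\}}\big]>0 .
\]
Put $\nu(h)=\sup_{t_1\le r\le T-h}\E_{t,x}[A_{r+h}-A_r]$. This tends to $0$ with $h$. We claim that, for $h=(T-t_1)/M$ with $M$ a large integer,
\begin{equation}\label{claim}
n\ge1,\quad n\nu(h)\le\gamma/16\quad\Longrightarrow\quad Z_n(t,x)\ge e^{-Cn/h},
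\end{equation}
where $C$ does not depend on $n$ or $h$.

For the $M$ dates $r=t_1,t_1+h,\dots,T-h$, consider the numbers
\[
\E_{t,x}[\ind_B(X_r)(A_{r+h}-A_r)]=\int_Bp_{r-t}(x,y)H(r,h,y)\,dy .
\]
Their sum is at least $\gamma$, and each is at most $\nu(h)$. So at least $\gamma/(2\nu(h))\ge8n$ of them are at least $\gamma/(2M)$. Since $p_{r-t}\le\Lambda_0(t_1-t)^{-d/2}$, the corresponding dates satisfy \eqref{active} when $h$ is small. Keeping every fourth one, we obtain dates $r_0>r_1>\dots>r_n\geq t_1$ which satisfy \eqref{active}, with $r_i-r_{i+1}\ge4h$.

\textbf{Step 2. Induction.} Put $s_i=r_i-h$. We show that, for a suitable constant $C_1$,
\begin{equation}\label{induct}
Z_i(r,\cdot)\ge\eta_iP_{s_i-r}\ind_B\quad\text{for }0\le r\le s_i,\qquad\text{where }\eta_i=e^{-(i+1)C_1/h}.
\end{equation}
For $i=0$ this follows from Lemmas \ref{one} and \ref{below}(ii), because $R_0=+\infty$.

Let $\delta=1/(2\Lambda_0^2)$. Since $U$ is bounded, \eqref{gauss} gives a constant $C_2>0$ with
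\[
p_h(y+\xi,z)\ge e^{-C_2/h}p_{\delta h}(y,z)\qquad\text{for all }y,z\in\R^d,\ \xi\in U .
\]
Suppose that \eqref{induct} holds for some $i<n$. By \eqref{Rn} and the semigroup property, for $r\le s_i-h$,
\[
R_{i+1}(r,y)\ge\min_{\xi\in U}Z_i(r,y+\xi)\ge v(r,y):=\eta_ie^{-C_2/h}P_{s_i-(1-\delta)h-r}\ind_B(y).
\]
Since $r_{i+1}+h\le s_i-2h$, the bound \eqref{gauss} gives a constant $C_3>0$ such that $v\ge\eta_ie^{-C_3/h}$ on $[0,r_{i+1}+h]\times\Lambda B$. Choose $C_1=C_3+\Lambda\rho^2$. Lemma \ref{one} gives
\[
Z_{i+1}(s_{i+1},\cdot)\ge\varphi:=\eta_{i+1}\ind_B .
\]
Moreover $\varphi\le v(s_{i+1},\cdot)$, so $P_{s_{i+1}-r}\varphi\le v(r,\cdot)\le R_{i+1}(r,\cdot)$ for $r\le s_{i+1}$. Lemma \ref{below}(ii) now gives \eqref{induct} for $i+1$.

For small $h$ we have $s_n-t\ge(t_1-t)/2$, so $P_{s_n-t}\ind_B(x)$ is bounded away from zero. This proves \eqref{claim}. Assertion (i) follows because $\nu(h)\to0$.

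\textbf{Step 3. Estimate of $\nu$.} Under the assumptions of (ii), Lemma \ref{time} and \eqref{analytic} give, for $r\ge t_1$,
\begin{align*}
\E_{t,x}[A_{r+h}-A_r]&\le P_{r-t}[V(r,\cdot)](x)-P_{r+h-t}[V(r+h,\cdot)](x)+h\|f\|\\
&\le C\omega(h)+\frac{\Lambda_0h\|V\|}{t_1-t}+h\|f\| .
\end{align*}
Thus $\nu(h)\le C_4\omega(h)$ for some $C_4$. Put $h_n=\omega^{-1}(\gamma/(16C_4n))$. For large $n$ we can apply \eqref{claim} with some $h\in[h_n/2,h_n]$, and (ii) follows.
\end{proof}

Taking $\omega$ linear and using Theorem \ref{upper}, we obtain the exact order.

\begin{corollary}
Assume \textup{[H1]--[H5]} and $g\in C^2_b$. Let $f$ be Lipschitz in $t$, and let $c$ be Lipschitz or nonincreasing in $t$, the Lipschitz constants being uniform. Then at each $(t,x)$ either $V=V^0$, or there is $C$ such that
\[
e^{-Cn^2}\le V(t,x)-V^n(t,x)\le e^{-n^2/C}\qquad\text{for large }n.
\]
\end{corollary}

\subsection{Sharpness for every modulus}

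\begin{theorem}\label{sharp}
Let $d=1$, $T=1$, $b=0$, $\sigma=1$, $f=0$, $g=\cos$ and $U=[-\pi,\pi]$. Let $\omega$ be a modulus with $\omega(1)=1$. There is a nondecreasing cost $c:[0,1]\to[1,2]$, depending on time only, such that \textup{[H1]--[H5]} hold, $c(t+h)-c(t)\le4\omega(h)$, and for each $x$ there is $C$ with
\[
\frac{n}{C\,\omega^{-1}(C/n)}\le-\log\big(V-V^n\big)(0,x)\le\frac{Cn}{\omega^{-1}(1/(Cn))}\qquad\text{for large }n .
\]
For $\omega(h)=h^\alpha$, $0<\alpha\le1$, both bounds are of order $n^{1+1/\alpha}$.
\end{theorem}

\begin{proof}
Put $h_j=\omega^{-1}(2^{-j})$. Concavity gives $h_{j+1}\le h_j/2$. We use the usual symmetric Cantor construction: start from $[0,1]$, and replace each interval of generation $j$ by its two end subintervals of length $h_{j+1}$. Let $K_\omega$ be the limit set. Let $\Phi$ be the distribution function of the measure which gives mass $2^{-j}$ to each interval of generation $j$.

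If $h_{j+1}<h\le h_j$, an interval of length $h$ meets the interiors of at most two intervals of generation $j$. Therefore
\[
\Phi(t+h)-\Phi(t)\le2^{1-j}\le4\omega(h),\qquad\cN(K_\omega,h)\le2^{j+1}\le2/\omega(h).
\]
Set $c=1+\Phi$. Assumption [H4] holds because $c(1)=2$.

We show that $K\subset K_\omega$. Let $c$ be constant on $[s,s']$, and put $w(r,\cdot)=P_{s'-r}V(s',\cdot)$. The heat semigroup commutes with translations and $V(s',\cdot)\ge\cM V(s',\cdot)$, so $w\ge\cM w$ on $[s,s']$. On this interval $V^0\le w$. If $V^{n-1}\le w$, then $\cM V^{n-1}\le w$, and (F1) gives
\[
V^n(r,y)=\E_{r,y}V^n(\tau^n\wedge s',X_{\tau^n\wedge s'})\le\E_{r,y}w(\tau^n\wedge s',X_{\tau^n\wedge s'})=w(r,y).
\]
Hence $V\le w$, which means that $H(s,s'-s,\cdot)=0$. Thus $K\subset K_\omega$. The first inequality of the theorem follows from \eqref{cover} with $h=\omega^{-1}(4C/n)$.

Next, $V^0(0,x)=e^{-1/2}\cos x$. An immediate jump to $0$ gives
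\[
V(0,\pi)\ge e^{-1/2}-1>-e^{-1/2}=V^0(0,\pi).
\]
So $Z_0(s,\pi)>0$ for some small $s>0$, and $Z_0(0,\cdot)\ge P_sZ_0(s,\cdot)>0$ everywhere. The second inequality follows from Theorem \ref{lower}(ii) with the modulus $4\omega$.
\end{proof}

For $\omega(h)=h^\alpha$ with $\alpha=\log2/\log3$, the function $\Phi$ is the classical Cantor function and $1+1/\alpha=\log_26$. This is the example of the introduction.

\section{The exact constant}

We now assume [H5] and [H6], and regard all functions of $x$ as functions on the quotient torus $\TT$. The length of a Lipschitz path $\gamma$ is $|\gamma|=\int\langle a^{-1}(\gamma)\dot\gamma,\dot\gamma\rangle^{1/2}$. Balls are still Euclidean.

\subsection{Cycles of optimal impulses}

Let $\cC=\{V>\cM V\}\subset[0,T]\times\TT$ be the continuation region. Let $\cC_t$ and $\widehat\cC_t$ be the sections at time $t$ of $\cC$ and of its closure. The set $\cC_t$ is not empty, since it contains the maximum points of $V(t,\cdot)$. Put
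\[
G_t=\{(x,x+\xi)\in\TT^2:\ \xi\in U,\ q(t,x,\xi)=0\}.
\]
If $(x,y)\in G_t$, we call $y$ a \emph{target} of $x$ at time $t$. The set $\{(t,x,y):(x,y)\in G_t\}$ is compact.

A \emph{cycle} at time $t$ consists of pairs $(x_i,y_i)\in G_t$ with $x_i\in\partial\cC_t$, indexed by $i\in\mathbb Z/p\mathbb Z$ for some $p\geq1$, and of Lipschitz paths $\gamma_i$ in $\overline{\cC_t}$ from $y_{i+1}$ to $x_i$. The indices run backwards in time, like the number of interventions left. Define
\[
\ell(t)=\inf\Big\{\frac1p\sum_i|\gamma_i|:\ \text{cycles at time }t\Big\},\qquad\inf\emptyset=+\infty .
\]

\begin{definition}\label{regular}
A time $t\in(0,T)$ is \emph{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] For every open ball $B$ which meets $\partial\cC_t$, \ $\liminf_{h\downarrow0}h^{-1}\int_BH(t,h,y)\,dy>0$.
\item[(R2)] One of the following holds:
\begin{itemize}
\item[(a)] at most one point of $\TT$ is a target at time $t$;
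\item[(b)] $\cC_t$ is a connected Lipschitz domain which contains all targets, $\widehat\cC_t=\overline{\cC_t}$, and each point of $\partial\cC_t$ has only one target.
\end{itemize}
\end{itemize}
\end{definition}

\begin{remark}
Condition (R1) is a form of strict complementarity. It holds if each point of $\partial\cC_t$ is a limit of points $y$ such that $V$ is $C^{1,2}$ near $(t,y)$ and $(\partial_tV+\cL V+f)(t,y)<0$. Case (a) of (R2) requires no smoothness of the free boundary.
\end{remark}

We also need a dual quantity. Call $\phi\in C^\infty(\TT)$ \emph{admissible} at time $t$ if $\phi(x)-\phi(y)>1$ for all $(x,y)\in G_t$. Such functions exist by \eqref{drop}, since mollification preserves periodicity. Define
\[
\kappa(t)=\inf\Big\{\max_{\widehat\cC_t}|\sigma^*\nabla\phi|:\ \phi\text{ admissible at time }t\Big\}.
\]
By compactness, a function admissible at $t$ is admissible at nearby times, and the maximum above is upper semicontinuous in $t$. Hence $\kappa$ is upper semicontinuous and bounded on $[0,T]$. If $G_t=\emptyset$, then $\kappa(t)=0=1/\ell(t)$.

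\begin{lemma}\label{dual}
Suppose that \textup{(R2)} holds at $t$ and that $G_t\ne\emptyset$.
\begin{itemize}
\item[(i)] $0<\ell(t)<\infty$ and $\kappa(t)=1/\ell(t)$.
\item[(ii)] For every $\eps>0$ there are a cycle, numbers $L_i>0$ with mean at most $\ell(t)+\eps$, and closed balls $F_i\subset\cC_t$ centred at $y_i$, with the following property. Given any open balls $B_i$ centred at $x_i$, there is a connected open set $\cO$, with $\overline\cO\subset\cC_t$, which contains all targets and all $F_i$, and in which each point of $F_{i+1}$ is joined to $B_i$ by a path of length less than $L_i$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\ell=\ell(t)$. For every cycle and every admissible $\phi$,
\[
p<\sum_i(\phi(x_i)-\phi(y_i))=\sum_i(\phi(x_i)-\phi(y_{i+1}))\le\max_{\widehat\cC_t}|\sigma^*\nabla\phi|\sum_i|\gamma_i| .
\]
Thus $\ell>0$ and $\kappa(t)\ge1/\ell$.

\emph{Case (a).} The unique target $y$ lies in $\cC_t$. Otherwise it would be its own target, which is impossible since $c>0$. A shortest path from $y$ to $\TT\setminus\cC_t$ stays in $\cC_t$ until its endpoint. It forms a cycle with $p=1$, and its length is $\ell$. Stopping this path just before its endpoint gives (ii). Mollifications of the Riemannian distance to $y$, divided by $\ell-\eps$, are admissible. This gives $\kappa(t)\le1/\ell$.

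\emph{Case (b).} Since $\cC_t$ is a connected Lipschitz domain, the intrinsic distance $D$ of $\overline{\cC_t}$ is bounded and continuous. In particular $\ell<\infty$. There are also smooth maps $\Theta:\TT\to\TT$, arbitrarily close to the identity in $C^1$, with $\Theta(\overline{\cC_t})\subset\cC_t$. To get them, cover the boundary by finitely many Lipschitz charts and compose small cut-off translations in the inward directions of these charts. For (ii), take a nearly minimal cycle and small balls $F_i$, and use a segment in $F_{i+1}$ followed by the path $\Theta\circ\gamma_i$.

Let $Y(x)$ be the target of $x\in\partial\cC_t$. For $x\in\overline{\cC_t}$ put
\[
\varphi(x)=\sup\Big\{p\ell-D(x,w_1)-\sum_{i=1}^{p-1}D(Y(w_i),w_{i+1}):\ p\ge1,\ w_1,\dots,w_p\in\partial\cC_t\Big\}.
\]
Closing the chain into a cycle shows that $\varphi\le\max D$. So $\varphi$ is finite and $1$-Lipschitz for $D$. For $x\in\partial\cC_t$, placing $x$ at the head of a chain gives $\varphi(x)\ge\ell+\varphi(Y(x))$.

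The function $\varphi\circ\Theta$ is defined on a neighbourhood of $\overline{\cC_t}$. Take $\Theta$ close to the identity, mollify, and cut off. For each $\eps\in(0,\ell)$ this gives $\phi\in C^\infty(\TT)$ with $|\sigma^*\nabla\phi|\le1+\eps$ on $\overline{\cC_t}$ and
\begin{equation}\label{almost}
\phi(x)-\phi(y)>\ell-\eps
\end{equation}
for all $(x,y)\in G_t$ with $x\in\partial\cC_t$. The points $x$ at which \eqref{almost} fails for some target form a compact set disjoint from $\overline{\cC_t}$. Add to $\phi$ a nonnegative smooth function which is large on this set and vanishes near $\overline{\cC_t}$. Since all targets lie in $\cC_t$, \eqref{almost} then holds on all of $G_t$. Hence $\kappa(t)\le(1+\eps)/(\ell-\eps)$.
\end{proof}

\subsection{Following a cycle}

The next lemma is the lower bound in the small time asymptotics of \cite{Va}. We include the proof of the form that we need.

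\begin{lemma}\label{tube}
Let $B\subset Q\subset\TT$ be open and let $F\subset Q$ be compact. Suppose that each point of $F$ is joined to $B$ by a path in $Q$ of length less than $L$. Then for all small $\tau>0$ and all $y\in F$,
\[
\PP_{0,y}\big(X_\tau\in B,\ X_r\in Q\text{ for }r\le\tau\big)\ge e^{-L^2/(2\tau)} .
\]
\end{lemma}

\begin{proof}
By compactness it suffices to treat $|y-y_0|<\eps$, for a fixed $y_0\in F$ and some $\eps>0$. Let $\gamma:[0,1]\to Q$ join $y_0$ to $B$ at constant speed, with $|\gamma|<L'<L$. Put $\vartheta_r=\tau^{-1}(\sigma^*a^{-1})(X_r)\dot\gamma(r/\tau)$, and let $\Gamma$ be the event $\sup_{r\le\tau}|X_r-\gamma(r/\tau)|<2\eps$. For small $\eps$, the event $\Gamma$ is contained in the event of the lemma, and $\int_0^\tau|\vartheta_r|^2dr\le L'^2/\tau$ on $\Gamma$.

Let $\PP'$ be the Girsanov measure under which $W'=W-\int\vartheta\,dr$ is a Brownian motion. Then $X_r-\gamma(r/\tau)=y-y_0+\int_0^r b\,ds+\int_0^r\sigma\,dW'$, so $\PP'(\Gamma)\to1$ as $\tau\to0$, uniformly in $y$. Also $\int_0^\tau\vartheta\,dW'$ has variance at most $C/\tau$ under $\PP'$. For small $\tau$, Chebyshev's inequality gives
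\[
\PP(\Gamma)=\E'\Big[\ind_\Gamma\, e^{-\int\vartheta\,dW'-\frac12\int|\vartheta|^2dr}\Big]\ge\tfrac12\,e^{-L'^2/(2\tau)-C/\sqrt\tau}\ge e^{-L^2/(2\tau)}.\qedhere
\]
\end{proof}

Put $z_n(s)=1\wedge\min_\TT Z_n(s,\cdot)$. This is nonincreasing in $n$. It is also nonincreasing in $s$, by induction on $n$. Indeed, for $r\le s$ and $n\geq1$ we have $R_n(r,\cdot)\ge z_{n-1}(r)\ge z_{n-1}(s)\ge z_n(s)$, while $R_0=+\infty$. So Lemma \ref{below}(i) applies with $\zeta=s$ and $\eta=z_n(s)$.

\begin{lemma}\label{local}
Let $\lambda>1$. For almost every regular time $t_0$ with $\kappa(t_0)>0$, and every $s<t_0$ close enough to $t_0$, there is $m_0$ such that
\begin{equation}\label{transfer}
z_{n+m}(s)\ge z_n(t_0)\exp\Big(-\frac{\lambda m^2}{2\int_s^{t_0}\kappa^2}\Big)\qquad\text{for all }n\ge0,\ m\ge m_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ run through a countable basis of balls, and $l$ through the positive integers. The dates $r\le T-1/l$ which satisfy \eqref{active} for all $h\le1/l$ form a closed set $\cE(B,l)$. Discarding a null set, we may assume that $t_0$ is a Lebesgue point of $\kappa^2$ and a density point of each set $\cE(B,l)$ which contains it.

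\textbf{Step 1. Localization.} Fix $\eps\in(0,1/4)$. Take the cycle at time $t_0$, the numbers $L_i$ and the balls $F_i$ from Lemma \ref{dual}(ii). The point $y_i$ is the only target of $x_i$, and $G_{t_0}$ is compact. So we can choose $\rho>0$ with $\Lambda\rho^2\le\eps^2$ such that, with $B_i=B(x_i,\rho)$, all targets of points of $\overline{\Lambda B_i}$ lie in the interior of $F_i$. Let $\cO$ be the corresponding open set, and let $F\subset\cO$ be a compact neighbourhood of the set of all targets at time $t_0$.

Write $\Delta=t_0-s$. There is $\eta\in(0,1]$ such that the following three statements hold for all small $\Delta$.

First, by compactness, if $r\in[s,t_0]$ and $q(r,x,\xi)<\eta$, then
\begin{equation}\label{near}
x\notin\cO,\qquad x+\xi\in F,\qquad\text{and}\quad x+\xi\in F_i\ \text{ if }x\in\Lambda B_i .
\end{equation}
Second, the conclusion of Lemma \ref{tube} holds for all $\tau\le\Delta$ for the passage from $F_{i+1}$ to $B_i$ in $\cO\cup\Lambda B_i$, with length $L_i$. It also holds for the passage from $F$ to the interior of $F_i$ in $\cO$, with some length $L$.

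Third, by (R1) and the density property, there is a closed set $\cE$ with $|[s,t_0]\setminus\cE|\le\eps\Delta$ on which \eqref{active} holds for every $B_i$ and for all $h$ below a fixed threshold.

\textbf{Step 2. The timetable.} Extend the cycle periodically in $i$. For large $m$ put
\[
S_m=\sum_{j=0}^{m-1}(L_j+2\eps)\le(\ell(t_0)+3\eps)m+O(1),\qquad h=\frac{(1-2\eps)\Delta}{S_m}.
\]
Let $s_0=t_0$, and for $0\le j<m$ define
\[
r_j=\max\big(\cE\cap[s,s_j-\eps h]\big),\qquad s_{j+1}=r_j-\eps h-L_jh .
\]
The skipped intervals $(r_j,s_j-\eps h]$ are disjoint and miss $\cE$. The other steps use a total time $S_mh=(1-2\eps)\Delta$. Since $|[s,t_0]\setminus\cE|\le\eps\Delta$, the construction can be completed, and $s_m\ge s+\eps\Delta$.

\textbf{Step 3. Induction along the cycle.} Put $\eta_0=\eta z_n(t_0)$ and $\eta_{j+1}=\eta_je^{-(L_j+2\eps)/(2h)}$. We claim that
\begin{equation}\label{cyc}
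Z_{n+j}\ge\eta_j\quad\text{on }[s,s_j]\times F_j,\qquad0\le j\le m .
\end{equation}
For $j=0$ this follows from the monotonicity of $z_n$. Suppose that it holds for some $j<m$. By \eqref{Rn} and \eqref{near},
\[
R_{n+j+1}\ge\eta_j\quad\text{on }[s,s_j]\times(\cO\cup\Lambda B_j).
\]
For large $m$, Lemma \ref{one} applies at the date $r_j$ with $\eps h$ in place of $h$. It gives
\[
Z_{n+j+1}(r_j-\eps h,\cdot)\ge\eta_je^{-\eps/h}\quad\text{on }B_j.
\]
Now start from $(r,y)\in[s,s_{j+1}]\times F_{j+1}$. Let $\zeta$ be the minimum of $r_j-\eps h$ and the exit time from $\cO\cup\Lambda B_j$. The available time $r_j-\eps h-r$ lies between $L_jh$ and $\Delta$. Lemmas \ref{below}(i) and \ref{tube} give
\[
Z_{n+j+1}(r,y)\ge\eta_je^{-\eps/h}e^{-L_j/(2h)}=\eta_{j+1}.
\]
This proves \eqref{cyc}.

\textbf{Step 4. Reaching the cycle.} By \eqref{near}, $R_{n+m}\ge\eta\geq\eta_m$ on $[s,t_0]\times\cO$. Use \eqref{cyc} at time $s+\eps\Delta$, together with Lemmas \ref{below}(i) and \ref{tube}. With $\delta=e^{-L^2/(\eps\Delta)}$, we get
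\[
Z_{n+m-1}\ge Z_{n+m}\ge\delta\eta_m\quad\text{on }[s,s+\eps\Delta/2]\times F .
\]
By \eqref{Rn} and \eqref{near} again, $R_{n+m}\ge\delta\eta_m$ on $[s,s+\eps\Delta/2]\times\TT$. A last application of Lemma \ref{below}(i) gives
\[
z_{n+m}(s)\ge\delta\eta_m\min_\TT P_{\eps\Delta/2}\ind_F=\delta'z_n(t_0)\exp\Big(-\frac{S_m^2}{2(1-2\eps)\Delta}\Big),
\]
where $\delta'>0$ does not depend on $m$ or $n$. By Lemma \ref{dual}(i), $\int_s^{t_0}\kappa^2\sim\Delta/\ell(t_0)^2$ as $\Delta\to0$. Choosing first $\eps$ small, then $\Delta$ small, and then $m_0$ large, we obtain \eqref{transfer}.
\end{proof}

\begin{theorem}\label{exact}
Assume \textup{[H1]--[H6]}. Let $t<T$, and suppose that almost every $s\in(t,T)$ is regular. Then, uniformly in $x$,
\[
\lim_{n\to\infty}\frac1{n^2}\log\big(V-V^n\big)(t,x)=-\Big(2\int_t^T\frac{ds}{\ell(s)^2}\Big)^{-1}.
\]
The right-hand side is read as $-\infty$ when the integral vanishes.
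\end{theorem}

\begin{proof}
By Lemma \ref{dual}, the integral equals $\Sigma:=\int_t^T\kappa^2$.

\textbf{Step 1. Upper bound.} Let $\bar\kappa>\kappa$ be continuous on $[0,T]$. Each time has a neighbourhood on which a single function $\phi\geq0$ is admissible and satisfies $|\sigma^*\nabla\phi|\le\bar\kappa(s)$ on $\cC_s$. These conditions are convex in $\phi$. A partition of unity in time therefore gives a smooth $\phi(s,x)\ge0$ which satisfies them at every time $s$. For $\theta>0$ put
\[
\psi(s,x)=C_0\exp\Big(\theta\phi(s,x)+\theta(T-s)\|\partial_t\phi+\cL\phi\|+\frac{\theta^2}2\int_s^T\bar\kappa^2\Big).
\]
Lemma \ref{above} applies with $S=\{V=\cM V\}$. Taking $\theta=n/\int_t^T\bar\kappa^2$, we get
\[
\log Z_n(t,x)\le-\frac{n^2}{2\int_t^T\bar\kappa^2}+O(n).
\]
Since $\kappa$ is bounded and upper semicontinuous, $\int_t^T\bar\kappa^2$ can be taken arbitrarily close to $\Sigma$. This proves the upper bound, and the theorem when $\Sigma=0$.

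\textbf{Step 2. Lower bound.} Let $\Sigma>0$, $0<\eps<\Sigma/2$ and $\lambda>1$. Choose $T'\in(t,T)$ with $0<\int_{T'}^T\kappa^2<\eps$. There is a regular time $t_1>T'$ with $\partial\cC_{t_1}\ne\emptyset$, and $Z_0(t_1,\cdot)\not\equiv0$ by (R1). Since $Z_0(T',\cdot)\ge P_{t_1-T'}Z_0(t_1,\cdot)$, we have $z_0(T')>0$.

By Lemma \ref{local} and Vitali's covering theorem, there are finitely many disjoint intervals $I_i\subset(t,T')$ for which \eqref{transfer} holds, with
\[
\Sigma_i:=\int_{I_i}\kappa^2>0,\qquad\Sigma':=\sum_i\Sigma_i\ge\Sigma-2\eps .
\]
Apply \eqref{transfer} to these intervals from the last to the first, with $m_i=\lceil n\Sigma_i/\Sigma'\rceil$. Between the intervals, use the monotonicity of $z_n$. Since $\sum_im_i\ge n$, we get for large $n$
\[
\log z_n(t)\ge\log z_0(T')-\lambda\sum_i\frac{m_i^2}{2\Sigma_i}=-\frac{\lambda n^2}{2\Sigma'}+O(n).
\]
Divide by $n^2$ and let $n\to\infty$. Then let $\eps\to0$ and $\lambda\to1$.
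\end{proof}

\subsection{Keeping a Brownian motion near a point}

We finish with a class of problems in which regularity follows from the data.

\begin{corollary}\label{circle}
Let $d=1$, $b=0$, $\sigma=1$, $g=0$, $c\equiv k$ and $U=[-\pi,\pi]$. Let $f=f(x)$ be continuous, even, $2\pi$-periodic and strictly decreasing on $[0,\pi]$. Then for $s<T$ we have $\cC_s=\{x\in[-\pi,\pi]:|x|<\rho(s)\}$ for some $\rho(s)\in(0,\pi]\cup\{\infty\}$. For all $t<T$ and all $x$,
\[
\lim_{n\to\infty}\frac1{n^2}\log\big(V-V^n\big)(t,x)=-\Big(2\int_t^T\frac{ds}{\rho(s)^2}\Big)^{-1}.
\]
\end{corollary}

\begin{proof}
\textbf{Step 1. Condition (R2).} The obstacle is $\cM V=\mu(t)-k$, where $\mu(t)=\max V(t,\cdot)$. It does not depend on $x$, and $V(t,\cdot)$ is even. The distance from $X$ to $2\pi\mathbb Z$ is a reflected Brownian motion in $[0,\pi]$. Run two copies of it from $x<x'$, independently until they meet and together afterwards. This coupling shows that $P_sf$ is strictly decreasing on $[0,\pi]$.

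Now stop both copies at the optimal time for the one started at $x'$. Since $V=\cS\cM V$, we get $V(t,x)\ge V(t,x')$ for $t<T$, with strict inequality if $x'\in\cC_t$. Hence $\cC_t$ has the stated form. Maximum points lie in $\cC_t$, so $0$ is the only maximum point of $V(t,\cdot)$, and the only possible target. Thus (R2)(a) holds and $\ell=\rho$.

It remains to prove (R1) for almost every $t$ with $\rho(t)\le\pi$. The data do not depend on time and $g=0$, so $V$ is Lipschitz in $t$ with constant $\|f\|$. We may therefore assume that $\mu$, $\int_\TT V(\cdot,x)\,dx$ and the functions $V(\cdot,y)$, $y\in\mathbb Q$, are all differentiable at $t$.

\textbf{Step 2. The case $\rho(t)<\pi$.} Put $w=V-\mu+k\ge0$. For rational $y\in(\rho(t),\pi)$ we have $w(t,y)=0$, and hence $\partial_tw(t,y)=0$. By monotonicity, $w(t+h,x)=o(h)$ uniformly for $y\le|x|\le\pi$. Together with \eqref{exit}, this gives
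\[
h^{-1}H(t,h,x)\to-\mu'(t)-f(x)\qquad\text{for }\rho(t)<|x|\le\pi .
\]
The limit is nonnegative and strictly increasing in $|x|$, so it is positive. Fatou's lemma gives (R1).

\textbf{Step 3. The case $\rho(t)=\pi$.} Here $V(t,0)-V(t,\pi)=k$. The difference
\[
V^0(t,0)-V^0(t,\pi)=\int_0^{T-t}(P_sf(0)-P_sf(\pi))\,ds
\]
equals $k$ for at most one $t$, which we discard. Then $V(t,\cdot)>V^0(t,\cdot)$ on a nonempty open set $O$.

Consider the control which jumps to $0$ whenever the state is outside $\cC$. By (F1), applied between interventions, it satisfies \eqref{EN} and is optimal. Let $X^*$ be its state, started at $(t,x)$. The process $P_{T-s}f(X^*_s)$ is a martingale between interventions, so
\[
\E f(X_T^*)=P_{T-t}f(x)+\E\sum_{j\le N}\big[P_{T-\tau_j}f(0)-P_{T-\tau_j}f(X^{(j)})\big]\ge P_{T-t}f(x).
\]
The inequality is strict for $x\in O$, because then $\PP(N\ge1)>0$.

Start the same control $h$ earlier, and do nothing during the last $h$ units of time. This gives
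\[
V(t-h,x)\ge V(t,x)+h\,\E f(X^*_T)+o(h).
\]
Lebesgue measure on $\TT$ is invariant under $P_s$. Fatou's lemma therefore yields
\[
\lim_{h\downarrow0}\frac1h\int_\TT H(t,h,x)\,dx=-\frac d{dt}\int_\TT V(t,x)\,dx-\int_\TT f>0 .
\]
Outside any ball containing $\pi$ we have $H(t,h,\cdot)=o(h)$ uniformly, by \eqref{pot} and \eqref{exit}, since $A$ does not increase in $\cC$. Hence (R1) holds, and Theorem \ref{exact} applies.
\end{proof}

\end{document}
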